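\documentclass[10pt,conference]{IEEEtran}

\usepackage{times}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\av}{\mathbf{a}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Two-Relay Rate of Short Message Noisy Network Coding with Rate Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the two-relay memoryless channel with finite alphabets, a short proof is given of the rate that Mari\'c and Hui obtained by combining decode-and-forward with short message noisy network coding and rate splitting. Their derivation uses a quantization codebook, joint decoding of three indexes, two rounds of Fourier--Motzkin elimination, and a second coding scheme to remove a side condition. The present proof needs none of these. One random labeling both quantizes and hashes the relay observation, and the label is split at two explicit rates at which the destination can decode it on its own. The analysis is self-contained and uses the law of large numbers, the union bound and one change of variables. It applies to every distribution allowed in the original theorem and needs only four of its five rate bounds.
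\end{abstract}

\section{Introduction}
The two basic relaying strategies are decode-and-forward (DF) and compress-and-forward (CF) \cite{CoverElGamal}. They can be used side by side in one network \cite{KGG}. Noisy network coding \cite{NNC} extends CF to general networks, and its short message version (SNNC) leaves each relay free to use DF instead \cite{HouKramer}. In such a mixed strategy, the compressing relays interfere with the decoding ones. Mari\'c and Hui \cite{MaricHui} proposed SNNC with rate splitting (SNNC-RS), in which a compressing relay sends its index in two superposed layers and a DF relay exploits the first layer. Their main result \cite[Thm.~2]{MaricHui} is an achievable rate for the two-relay channel. The idea was later applied to multihop channels \cite{Hong}.

The proof outlined in \cite{MaricHui} is the only one of this result that we know. Its length comes from the backward decoder, which needs the quantization index of one block before it can process the preceding block. The destination therefore decodes the message and both parts of the index jointly, and must get all three right. This leads to eight rate constraints. Eliminating the two auxiliary rates leaves five bounds and a side condition, which is then removed by switching to another scheme.

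In this paper, we let the compressing relay send only as many bits as the destination can decode \emph{before} it knows any message. This determines the two split rates. The bits form a hash of the quantized observation, which is used to test candidate messages and is never itself decoded. Quantization and hashing are done in a single step, so that the quantized sequence has exactly the desired distribution.

The ingredients have the following origins. The superposition code and the decoder at the DF relay are those of \cite{MaricHui}, and block Markov DF with backward decoding is classical (see \cite{KGG}). Decoding a bin index first goes back to \cite{CoverElGamal}. Testing messages against a hash, with two error events, is the hash-and-forward argument of Cover and Kim \cite{CoverKim}; see \cite{Kim}, \cite{Xie} for quantized observations. That joint decoding does not improve the optimized CF rate is shown in \cite{WuXie}. Our sampling rule is the exponential functional representation of Li and El Gamal \cite{LiElGamal}. Li and Anantharam \cite{LiAnantharam} used its Poisson form to replace covering and binning, and Liu and Li \cite{LiuLi} applied it to one-shot relay channels. Here the rounded exponential variable itself serves as the hash. The effect, that a conditional entropy's worth of hash bits need not be sent, is familiar from \cite{OSRB}. No result from these works is assumed in the proof.

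Our contributions are as follows:
\begin{enumerate}
\item A complete proof of \cite[Thm.~2]{MaricHui} is given that uses no covering lemma, Markov lemma, elimination of rates or case distinction.
\item The rates of the two layers are given in closed form.
\item One of the five bounds in that theorem is shown to be unnecessary.
\end{enumerate}

\section{Main Result}
Capital letters are random variables, bold letters are sequences of length $n$, and logarithms are binary. All alphabets are finite, except in the illustration of Section~\ref{sec:gauss}.

Node $1$ is the source, nodes $2$ and $3$ are relays $1$ and $2$, and node $4$ is the destination. They share a memoryless channel $P(y_2y_3y_4|x_1x_2x_3)$. In a code of length $n$ and rate $R$, the source maps a message, uniform over $\lceil 2^{nR}\rceil$ values, to its input sequence. Each relay input is a function of the earlier outputs at that relay, and the destination estimates the message from its outputs. The rate $R$ is achievable if the error probability can be made to vanish as the length grows.

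The input of relay $2$ is a fixed function of two symbols $x_{30}$ and $x_{31}$, for example $x_{31}$ itself. With a slight abuse of notation, we write
\[
X_3=(X_{30},X_{31}),\qquad \bar X=(X_1,X_2).
\]

We consider a strategy in which relay $1$ uses DF, decoding the message jointly with the first layer $X_{30}$. Relay $2$ maps each received block to an index, splits it into two parts, and sends them by superposition coding. The destination first decodes these indexes and then decodes the messages backward. The strategy differs from the code of \cite{MaricHui} in how relay $2$ computes its index and in the decoder at the destination. It remains SNNC in the sense of \cite[Sec.~I]{HouKramer}, where hashing and the choice of decoder are left open.

\begin{theorem}\label{thm:main}
Fix a distribution on finite alphabets of the form
\begin{equation}\label{eq:pmf}
P(x_1x_2)P(x_{30}x_{31})P(\hat y_3|x_3y_3)P(y_2y_3y_4|x_1x_2x_3)
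\end{equation}
and let $\Delta=I(\hat Y_3;Y_3|\bar XX_3Y_4)$. With DF and joint decoding at relay $1$ and rate splitting at relay $2$, every $R\ge0$ that satisfies
\begin{align}
R&<I(X_1;Y_2|X_2X_{30})\label{eq:a}\\
R&<I(\bar X;\hat Y_3Y_4|X_{30}X_{31})\label{eq:b}\\
R&<I(\bar XX_{30}X_{31};Y_4)-\Delta\label{eq:c}\\
2R&<I(\bar XX_{31};Y_4|X_{30})-\Delta+I(X_1X_{30};Y_2|X_2)\label{eq:d}
\end{align}
is achievable.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}
Theorem~2 of \cite{MaricHui} assumes \eqref{eq:pmf}--\eqref{eq:d} and also
\begin{equation}\label{eq:extra}
R<I(X_{31};Y_4|\bar XX_{30})-\Delta+I(X_1X_{30};Y_2|X_2).
\end{equation}
It thus follows from Theorem~\ref{thm:main} for each distribution. The rate optimized over distributions is the same in both theorems. Indeed, if \eqref{eq:d} holds and \eqref{eq:extra} fails, subtraction gives $R<I(\bar X;Y_4|X_{30})$. Together with \eqref{eq:a}, this implies all five bounds for a constant $\hat Y_3$.
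\end{remark}

\begin{remark}
Up to an arbitrarily small back-off, the two layers are sent at rates
\begin{equation}\label{eq:split}
\begin{aligned}
R_{30}&=\min\{I(X_{30};Y_4),\ I(X_1X_{30};Y_2|X_2)-R\},\\
R_{31}&=I(X_{31};Y_4|X_{30}).
\end{aligned}
\end{equation}
Here $R_{30}\ge0$ by \eqref{eq:a}. By the chain rule, \eqref{eq:c} and \eqref{eq:d} together are equivalent to
\begin{equation}\label{eq:key}
R+\Delta<I(\bar X;Y_4|X_3)+R_{30}+R_{31},
\end{equation}
one bound for each term of the minimum. They enter the proof only through \eqref{eq:key}.
\end{remark}

\begin{remark}
For a constant $X_{30}$, bound \eqref{eq:d} is the sum of \eqref{eq:a} and \eqref{eq:c}. The proof then gives the two-relay rate of \cite{HouKramer} for DF and SNNC without rate splitting.
\end{remark}

\section{Gaussian Channel}\label{sec:gauss}
We illustrate the split \eqref{eq:split} on the channel of \cite[Sec.~III]{MaricHui}. This section only evaluates the formulas; the coding theorem above is for finite alphabets.

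Let the signals be real, the noises have unit variance, and $h_{ij}$ be the gain from node $i$ to node $j$. Let $X_1,X_2$ be jointly Gaussian with powers $P_1,P_2$ and correlation coefficient $\sqrt\beta$. Relay $2$ sends the sum of independent Gaussian layers $X_{30}$ and $X_{31}$ with powers $\alpha P_3$ and $\bar\alpha P_3$. Put $\bar\alpha=1-\alpha$, $\bar\beta=1-\beta$, $C(x)=\frac12\log(1+x)$ and
\[
\sigma^2=1+h_{14}^2P_1+h_{24}^2P_2+2h_{14}h_{24}\sqrt{\beta P_1P_2}.
\]
Then $R_{31}=C(\bar\alpha h_{34}^2P_3/\sigma^2)$, and $R_{30}$ is the smaller of
\[
C\!\left(\frac{\alpha h_{34}^2P_3}{\sigma^2+\bar\alpha h_{34}^2P_3}\right),\quad
C\!\left(\frac{\bar\beta h_{12}^2P_1+\alpha h_{32}^2P_3}{1+\bar\alpha h_{32}^2P_3}\right)-R.
\]
The first term is the rate at which the destination decodes the first layer with all other signals treated as noise. The second is what the message leaves of the sum rate at relay $1$.

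\section{Discussion and Future Work}
We gave a short proof of the two-relay SNNC-RS rate. Two choices account for the simplification.

First, each index of relay $2$ is decoded from the single block that carries it. A wrong quantized sequence paired with the correct message is then harmless. The constraints \cite[(24), (26)]{MaricHui} that exclude such events do not arise, and neither do their consequences, namely \eqref{eq:extra} and the side condition \cite[(36)]{MaricHui}. The last index also needs no special treatment.

Second, the quantized sequence is sampled exactly. The transmitted, received and quantized sequences of a block are then jointly i.i.d., and their joint typicality is immediate.

Both choices were made for a single compressing relay. Whether a comparably explicit split exists for several such relays is not addressed here.

\section{Appendix: Proof of Theorem \ref{thm:main}}
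We begin with the sampling rule used at relay $2$. It is a standard property of exponential variables (cf.\ \cite{LiElGamal}), which we prove for completeness.

\begin{lemma}\label{lem:race}
Let $Q$ be a distribution on a finite set and let $N>0$. Give the elements $s$ independent exponential weights $E(s)$ of mean one, and labels $\ell(s)=\lceil NE(s)\rceil$. Let $S^*$ minimize $E(s)/Q(s)$ over the support of $Q$, and let $T$ be the minimum. Then $S^*\sim Q$, $T$ is exponential of mean one, and for every $s'$,
\begin{equation}\label{eq:collision}
\Pr[\,S^*\ne s',\ \ell(S^*)=\ell(s')\,]\le 1/N.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Up to ties, which have probability zero, the event $S^*=s$ is parametrized by $E(s)=tQ(s)$ and $E(s')=tQ(s')+f_{s'}$ for $s'\ne s$, with $t$ and all $f_{s'}$ positive. The Jacobian is $Q(s)$ and the weights sum to $t+\sum f_{s'}$. The density in the new variables is therefore $Q(s)\,e^{-t}\prod_{s'\ne s}e^{-f_{s'}}$, which gives the laws of $S^*$ and $T$. Given $S^*=s\neq s'$ and $T=t$, equality of the two labels confines $f_{s'}$ to an interval of length $1/N$, and $f_{s'}$ has density at most one.
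\end{IEEEproof}

{\it Typicality:}
Let $P$ be the distribution \eqref{eq:pmf} and define $R_{30},R_{31}$ by \eqref{eq:split}. Choose $\epsilon>0$ so that \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:key} hold with slack at least $20\epsilon$. Call a tuple of sequences \emph{typical} if each subtuple $\av$, corresponding to variables $A$, satisfies $|{-\frac1n}\log P^n(\av)-H(A)|\le\epsilon$. For disjoint groups of variables $A,S,Z$, with $A$ possibly empty, a typical pair $(\av,\sv)$ has
\begin{equation}\label{eq:aep}
2^{-n(H(S|A)+2\epsilon)}\le P^n(\sv|\av)\le2^{-n(H(S|A)-2\epsilon)}.
\end{equation}
This has the two usual consequences.
\begin{itemize}
\item[(T1)] For each $\av$, at most $2^{n(H(S|A)+2\epsilon)}$ sequences $\sv$ make $(\av,\sv)$ typical.
\item[(T2)] If $\sv$ has law $P^n(\cdot|\av)$ given $(\av,\zv)$, then $(\av,\sv,\zv)$ is typical with probability at most $2^{-n(I(S;Z|A)-4\epsilon)}$.
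\end{itemize}
The lower bound in \eqref{eq:aep} gives (T1). Multiplying the upper bound by the count in (T1) for $(\av,\zv)$ gives (T2).

{\it Codebook generation:}
Put $M=\lceil2^{nR}\rceil$, $M_j=\lceil2^{n(R_{3j}-5\epsilon)}\rceil$ for $j=0,1$, and
\begin{equation}\label{eq:N}
N=M_0M_1\,2^{n(H(\hat Y_3|X_3Y_3)-3\epsilon)}.
\end{equation}
We use $B+2$ blocks of length $n$. The following objects are drawn afresh for each block; we omit the block index.
\begin{itemize}
\item For $w',w\in\{1,\dots,M\}$, draw $\xv_2(w')$ from $P^n_{X_2}$, and then $\xv_1(w',w)$ from $P^n_{X_1|X_2}(\cdot|\xv_2(w'))$.
\item For $v_j\in\{1,\dots,M_j\}$, draw $\xv_{30}(v_0)$ from $P^n_{X_{30}}$, and then $\xv_{31}(v_0,v_1)$ from $P^n_{X_{31}|X_{30}}(\cdot|\xv_{30}(v_0))$.
\item For \emph{every} sequence $\hat\yv\in\hat{\mathcal Y}_3^n$, draw an exponential weight $E(\hat\yv)$ of mean one, and set $\ell(\hat\yv)=\lceil NE(\hat\yv)\rceil$.
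\end{itemize}
Apart from the stated conditioning, all draws are independent. We identify an index $u\in\{1,\dots,M_0M_1\}$ with a pair $(v_0,v_1)$ and write $\xv_3(u)=(\xv_{30}(v_0),\xv_{31}(v_0,v_1))$.

{\it Encoding:}
The message is $(w_1,\dots,w_B)\in\{1,\dots,M\}^B$. Set $w_0=w_{B+1}=w_{B+2}=u_0=1$. In block $b$, the source sends $\xv_1(w_{b-1},w_b)$, relay $1$ sends $\xv_2(w_{b-1})$ using its estimate of $w_{b-1}$, and relay $2$ sends $\xv_3=\xv_3(u_{b-1})$. Having received $\yv_3$, relay $2$ computes
\begin{equation}\label{eq:quant}
\hat\yv_3=\arg\min_{\hat\yv}\frac{E(\hat\yv)}{P^n(\hat\yv|\xv_3,\yv_3)},\qquad u_b=\ell(\hat\yv_3),
\end{equation}
where division by zero gives $+\infty$. If the label exceeds $M_0M_1$, it sets $u_b=1$ instead.

{\it Decoding:}
Each decoder uses its earlier estimates in place of the true indexes, and outputs $1$ if it finds no unique candidate.

{\it Relay 1:} After block $b\le B$, it takes for $w_b$ the unique $w$ such that
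\[
(\xv_1(w_{b-1},w),\xv_2(w_{b-1}),\xv_{30}(v_0),\yv_2)
\]
is typical for some $v_0$.

{\it Destination:} In each block $b\ge2$, it finds the unique $v_0$ with $(\xv_{30}(v_0),\yv_4)$ typical, and then the unique $v_1$ with $(\xv_{30}(v_0),\xv_{31}(v_0,v_1),\yv_4)$ typical. This gives $u_{b-1}$. It then visits the blocks $b=B+1,\dots,2$ in this order, and takes for $w_{b-1}$ the unique $w$ such that
\begin{equation}\label{eq:test}
(\xv_1(w,w_b),\xv_2(w),\xv_3(u_{b-1}),\hat\yv,\yv_4)
\end{equation}
is typical for some $\hat\yv$ with $\ell(\hat\yv)=u_b$.

{\it Error probability:}
Consider the system in which relay $1$ always transmits the correct codeword and every decoding step is given the true values of the indexes it relies on. If no step errs in this system, the actual system behaves identically. It is thus enough to bound the errors of this system in one block $b$.

Condition on the messages and on $u_{b-1}$, which are independent of the codewords and weights of block $b$. Let $\Gc$ denote all codewords and channel outputs of that block. The weights are independent of $\Gc$, so Lemma~\ref{lem:race} applies given $\Gc$, with $Q=P^n(\cdot|\xv_3,\yv_3)$ and $S^*=\hat\yv_3$. In particular, the transmitted codewords, the outputs and $\hat\yv_3$ have joint law exactly $P^n$. By the law of large numbers they are typical with probability tending to one. Also $\Pr[T>2^{n\epsilon}]=\exp(-2^{n\epsilon})\to0$. If they are typical and $T\le2^{n\epsilon}$, then \eqref{eq:aep} and \eqref{eq:N} give
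\[
NE(\hat\yv_3)=NT\,Q(\hat\yv_3)\le M_0M_1 .
\]
Hence $u_b=\ell(\hat\yv_3)$, and the true indexes pass all the tests.

\begin{table}[t]
\caption{Error Events Bounded by (T2)}
\label{tab:events}
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|l|l|l}
\hline
 & Candidate & Rate $r$ & $I(S;Z|A)$\\
\hline
\multicolumn{4}{l}{\it Relay 1}\\
$\Ec_1$ & wrong $w$, true $v_0$ & $R$ & $I(X_1;X_{30}Y_2|X_2)$\\
$\Ec_2$ & wrong $w$, wrong $v_0$ & $R+R_{30}-5\epsilon$ & $I(X_1X_{30};Y_2|X_2)$\\
\hline
\multicolumn{4}{l}{\it Destination}\\
$\Ec_3$ & wrong $v_0$ & $R_{30}-5\epsilon$ & $I(X_{30};Y_4)$\\
$\Ec_4$ & true $v_0$, wrong $v_1$ & $R_{31}-5\epsilon$ & $I(X_{31};Y_4|X_{30})$\\
$\Ec_5$ & wrong $w$, $\hat\yv=\hat\yv_3$ & $R$ & $I(\bar X;X_3\hat Y_3Y_4)$\\
\hline
\end{tabular}
\end{table}

A wrong index can pass a test in six ways, five of which are listed in Table~\ref{tab:events}. Each row has at most $2^{nr}$ candidates, because $\lceil x\rceil-1<x$. The last column identifies the wrong codewords $S$, the true codeword $A$ on which they are superposed (if any), and the remaining sequences $Z$ in the test. By the construction of the code, and since $\bar X$ and $X_3$ are independent under $P$, the wrong codewords have law $P^n(\cdot|\av)$ given $(\av,\zv)$. For $\Ec_5$ this also uses that the law of $\hat\yv_3$ given $\Gc$ depends only on $(\xv_3,\yv_3)$.

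In every row, $r\le I(S;Z|A)-5\epsilon$. For $\Ec_2,\Ec_3,\Ec_4$ this is \eqref{eq:split}. For $\Ec_1$ and $\Ec_5$, the independence of $\bar X$ and $X_3$ makes the last column equal to the right side of \eqref{eq:a} and \eqref{eq:b}, respectively. By (T2) and the union bound, each of the five events has probability at most $2^{-n\epsilon}$.

The remaining event $\Ec_6$ is that \eqref{eq:test} is typical for some $w\ne w_{b-1}$ and some $\hat\yv\ne\hat\yv_3$ with $\ell(\hat\yv)=\ell(\hat\yv_3)$. Let $K$ count the pairs $(w,\hat\yv)$ with $w\ne w_{b-1}$ that make \eqref{eq:test} typical, regardless of labels. Applying (T2) to the tuple without $\hat\yv$, and then (T1) to $\hat\yv$, gives
\[
\mathbb E[K]\le2^{nR}\,2^{-n(I(\bar X;Y_4|X_3)-4\epsilon)}\,2^{n(H(\hat Y_3|\bar XX_3Y_4)+2\epsilon)},
\]
where we used $I(\bar X;X_3Y_4)=I(\bar X;Y_4|X_3)$. These pairs are determined by $\Gc$, so \eqref{eq:collision} yields $\Pr[\Ec_6|\Gc]\le K/N$. By \eqref{eq:pmf} and \eqref{eq:N},
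\begin{align*}
\Delta&=H(\hat Y_3|\bar XX_3Y_4)-H(\hat Y_3|X_3Y_3),\\
N&\ge2^{n(R_{30}+R_{31}+H(\hat Y_3|X_3Y_3)-13\epsilon)}.
\end{align*}
Therefore, by the slack in \eqref{eq:key},
\[
\Pr[\Ec_6]\le2^{n(R+\Delta-I(\bar X;Y_4|X_3)-R_{30}-R_{31}+19\epsilon)}\le2^{-n\epsilon}.
\]

For fixed $B$, a union bound over the blocks shows that the error probability, averaged over codewords and weights, vanishes as $n\to\infty$. Some realization does at least as well as the average, and it is a deterministic code of rate at least $RB/(B+2)$. Since \eqref{eq:a}--\eqref{eq:d} are strict, the construction also applies to some $R'>R$. Taking $B$ with $R'B/(B+2)>R$ shows that $R$ is achievable.\hfill$\blacksquare$

\end{document}
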